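\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}
\title{Deterministic and Nondeterministic Decision Trees under Limited Complexity Measures: All Bound Functions up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decision Trees under Limited Complexity Measures}
\institute{}
\maketitle

\begin{abstract}
In this paper, we compare deterministic and nondeterministic decision trees for $k$-valued decision tables under an arbitrary limited complexity measure. This is a cost of query sequences that is subadditive, monotone, and at least the number of queries. We prove that a table with $n$ columns and at least two rows has a deterministic decision tree of complexity $O(r\log(2r)\log(2n))$, where $r$ is the largest nondeterministic complexity of a table in its closure. Earlier bounds were cubic in $r$, or quadratic for commutative measures, and order $r\log n$ can be necessary. For weighted depth, we obtain a bound of optimal order. We then address the problem, raised by Ostonov and Moshkov, of describing the $18$ functions that relate table complexity, deterministic complexity, and nondeterministic complexity in a closed class with a limited measure. We describe jointly the nine upper bound functions, which determine the other nine: eight up to constant factors, and one up to a polylogarithmic factor. With this accuracy, every nontrivial class behaves like a union of binary search problems. The constants depend only on $k$.
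\end{abstract}

\section{Introduction}\label{S1}

In this paper, we study how much more a deterministic decision tree can cost than a nondeterministic one in a closed class of decision tables, when the cost of queries need not be uniform or even additive.

A decision table describes a search problem. An unknown row is accessed by querying attributes, and one of the decisions allowed for this row has to be found. A deterministic decision tree is an adaptive algorithm for this problem, and a nondeterministic one is a system of correct rules that covers the rows. A complexity measure $\psi$ assigns a cost to each sequence of queries. This gives three parameters of a table $T$: the cost $\psi^i(T)$ of reading all its columns, and the least costs $\psi^d(T)$ and $\psi^a(T)$ of a deterministic and a nondeterministic tree.

For Boolean functions and unit costs, the last two parameters are decision tree complexity and certificate complexity \cite{BW02}. Additive costs appear in the study of priced information \cite{CFG02}. The limited measures of \cite{M05a,OM23} are more general. They allow set-up charges, discounts for batches of queries, and dependence on the order of queries.

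Ostonov and Moshkov \cite{OM23}, building on \cite{M05a}, considered t-pairs $(\C,\psi)$, where $\C$ is a closed class of tables. To a t-pair they attached $18$ functions: the best upper and lower bounds on each of the three parameters in terms of each of them. They divided functions into five rough types and found that limited t-pairs realize five combinations of types. They pointed to the description of the $18$-tuples themselves, for all t-pairs and for all limited t-pairs, as a very difficult problem. We consider this problem for limited t-pairs.

The main obstacle is the following question. Suppose that $T$ has $n$ columns and that $\psi^a\le r$ on the closure of $T$. How large can $\psi^d(T)$ be? The proof of Lemma 8 in \cite{OM23} gives the bound $(r+1)^3\log_2(kn)$, where $k$ is the number of attribute values. For commutative measures, the halving bound in \cite[Lemma 2]{OM23b} gives order $r^2\log(kn)$. Binary search shows that order $r\log n$ can be necessary. For unit costs, $r$ is the star number of Hanneke and Yang \cite{HY15}, and an upper bound of order $r\log n$ follows from standard compression arguments, as in \cite{WHE15}. See \cite{ZRL27} for recent work on the depth of trees when the star number is bounded. Compression arguments query random samples of attributes. Under a general measure, a random sample can be far more expensive than any irredundant rule of the same length.

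We prove the bound $O(r\log(2r)\log(2n))$ for all limited measures and fixed $k$. It follows that, in each limited t-pair, the worst-case deterministic and nondeterministic complexities of tables with $\psi^i\le n$ differ by a factor of $O(\log^2n)$. The proof rests on a combinatorial statement that does not mention costs. Every table has $O(\log n)$ stars (attribute sets of irredundant rules) whose values determine, on every row, a constant fraction of all attributes. This number of stars is optimal up to a factor of $O(\log\log n)$. For weighted depth, a different argument removes the factor $\log(2r)$.

We use the statement on stars to describe the $18$-tuples of limited t-pairs. The nine lower functions are generalized inverses of the nine upper ones. For the upper functions, we give explicit formulas whose only parameter is a set of triples of integers. Each nontrivial limited t-pair satisfies these formulas for some set of triples, up to constant factors for eight functions and up to a polylogarithmic factor for the ninth. Conversely, each nonempty set of triples is realized. One of the nine functions, the bound on $\psi^d$ in terms of $\psi^a$, was studied on its own in \cite{OM23b}, where it was shown to admit arbitrarily fast growth.

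Several tools are borrowed. Stars and their connection with minimal specifying sets come from \cite{HY15}. Union bounds over small defining subsets of a sample come from computational geometry \cite{CS89} and sample compression \cite{FW95}. We also use the standard formula for correlation under resampling \cite{OD14}. Our partition of attributes by sampling rate is similar in spirit to the partition of edges by strength in \cite{BK96}.

The paper has eight sections. Section~\ref{S2} fixes the definitions, and Sect.~\ref{S3} states the main results. Section~\ref{S4} is devoted to stars and Sect.~\ref{S5} to the upper bounds. In Sects.~\ref{S6} and \ref{S7}, we find the possible and the realizable tuples of functions. Section~\ref{S8} concludes.

\section{Basic Definitions}\label{S2}

We write $\log$ for the binary logarithm. The notation $A\lesssim B$ means that $A\le CB$ with a constant $C$ depending only on $k$. The notation $A\asymp B$ means that $A\lesssim B$ and $B\lesssim A$. The value $\infty$ is allowed in these relations. The first two subsections follow \cite{OM23}.

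\subsection{Decision Tables and Decision Trees}

Let $k\ge2$, let $E_k=\{0,\ldots,k-1\}$, and let $F$ be a set of attribute names. A \emph{decision table} $T\in\mathcal{M}_k(F)$ is a finite table over $E_k$ with at least one column and with distinct rows. Its columns carry attributes from $F$, and columns with the same attribute coincide. Each row carries a nonempty finite set of decisions from $\mathbb{N}$. We denote the set of attributes of $T$ by $At(T)$ and treat rows as functions $At(T)\to E_k$. A table is \emph{degenerate} if some decision is common to all its rows or if it has no rows. A \emph{subtable} is obtained by deleting rows.

The \emph{closure} $[T]$ consists of the tables obtainable from $T$ by removing, permuting, and duplicating columns and by changing the sets of decisions. When a removal makes rows equal, one of them is kept. A class $\C\subseteq\mathcal{M}_k(F)$ is \emph{closed} if $[T]\subseteq\C$ for all $T\in\C$.

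A complete path of a decision tree carries a sequence of conditions $f_1=\delta_1,\ldots,f_m=\delta_m$, where $m\ge0$, and ends with a decision. We call $f_1\cdots f_m$ the \emph{word} of the path. In a \emph{nondeterministic decision tree for $T$}, all attributes belong to $At(T)$, each row satisfies the conditions of some complete path, and the decision of each such path is allowed for this row. The tree is \emph{deterministic} if it branches only on different values of a queried attribute.

\subsection{Complexity Measures and T-Pairs}

A \emph{complexity measure} is a map $\psi:F^*\to\mathbb{N}$, where $F^*$ contains the empty word $\lambda$. It is \emph{limited} if, for all words,
\begin{itemize}
\item[(a)] $\psi(\alpha_1\alpha_2)\le\psi(\alpha_1)+\psi(\alpha_2)$;
\item[(b)] $\psi(\alpha_1\alpha_2\alpha_3)\ge\psi(\alpha_1\alpha_3)$;
\item[(c)] $\psi(\alpha)\ge|\alpha|$.
\end{itemize}
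A \emph{weighted depth} is a measure $\psi(f_1\cdots f_m)=\sum_jw(f_j)$ with positive integer weights $w(f)$. The \emph{depth} is the case $w\equiv1$.

The complexity of a tree is the largest value of $\psi$ on the words of its complete paths. The least complexities of a deterministic and a nondeterministic tree for $T$ are $\psi^d(T)$ and $\psi^a(T)$. The value of $\psi$ on the word of column labels is $\psi^i(T)$. Always $\psi^a(T)\le\psi^d(T)\le\psi^i(T)$.

A \emph{limited t-pair} $(\C,\psi)$ consists of a closed class and a limited measure. For $b,c\in\{i,d,a\}$, put
\begin{align*}
\U^{bc}(n)&=\max\{\psi^b(T):T\in\C,\ \psi^c(T)\le n\},\\
\mathcal{L}^{bc}(n)&=\min\{\psi^b(T):T\in\C,\ \psi^c(T)\ge n\}.
\end{align*}
A value is undefined if the set is empty, and $\U^{bc}(n)=\infty$ if the set is unbounded. Both $\mathcal{L}^{cb}(n)\le m$ and $\U^{bc}(m)\ge n$ say that some table has $\psi^c\le m$ and $\psi^b\ge n$. Hence
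\begin{equation}\label{inverse}
\mathcal{L}^{cb}(n)=\min\{m:\U^{bc}(m)\ge n\},
\end{equation}
and the nine upper functions determine the whole $18$-tuple.

We call a t-pair \emph{nontrivial} if some table in $\C$ has at least two rows. In any other limited t-pair, $\psi^a$ and $\psi^d$ are identically equal to $\psi(\lambda)$.

\subsection{Cells and Stars}

An attribute is \emph{active} in a table if it takes at least two values on the rows. For $Q\subseteq At(T)$ and a row $x$, the \emph{cell} $T(Q,x)$ is the subtable of rows that agree with $x$ on $Q$. Let $D(Q,x)$ be the set of attributes active in this cell. This set is disjoint from $Q$ and can only shrink when $Q$ grows.

\begin{definition}
A set $S\subseteq At(T)$ is a \emph{star} of $T$ if there is a row $x$ (a center) such that, for each $f\in S$, some row (a witness for $f$) differs from $x$ at $f$ and agrees with $x$ on $S\setminus\{f\}$. The empty set is a star of every table. We denote by $s(Y)$ the largest size of a star contained in $Y$, and put $s(T)=s(At(T))$.
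\end{definition}

Subsets of stars are stars, so $s(Y\cup Y')\le s(Y)+s(Y')$. The set $\{f\}$ is a star exactly when $f$ is active. A star of a subtable of $T$, or of a table from $[T]$, is a star of $T$.

\begin{lemma}\label{Ldef}
For each $Q\subseteq At(T)$ and each row $x$, there is a star $S\subseteq Q$ with $T(S,x)=T(Q,x)$.
\end{lemma}
\begin{proof}
Take a minimal $S\subseteq Q$ with this equality. For $f\in S$, any row of $T(S\setminus\{f\},x)$ outside $T(S,x)$ is a witness for $f$.
\qed\end{proof}

Let $\psi$ satisfy (a) and (b). For a finite set $Q$ of attributes, let $\psi(Q)$ be the least value of $\psi$ on an ordering of $Q$. By (b), every word containing all attributes of $Q$ has complexity at least $\psi(Q)$. Thus $\psi$ is monotone and subadditive on sets.

For nonempty $Q\subseteq At(T)$, we define a table $T_Q\in[T]$. It has one column for each attribute of $Q$, in a cheapest order, and its rows carry distinct single decisions. Then $\psi^i(T_Q)=\psi(Q)$. A deterministic tree for $T_Q$, applied to a row of $T$, finds the values of all attributes of $Q$.

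\begin{definition}
We put $r(T)=\max\{\psi^a(T'):T'\in[T]\}$.
\end{definition}

\begin{lemma}\label{Lr}
Let $\psi$ satisfy (a) and (b). Then $\psi^a(T)=\psi(S)$ for some star $S$ of $T$. For each nonempty star $S$,
\[\psi^a(T_S)=\psi^d(T_S)=\psi^i(T_S)=\psi(S).\]
Consequently, $r(T)$ is the largest complexity of a star of $T$.
\end{lemma}
\begin{proof}
For a table without rows, take $S=\varnothing$. Otherwise, $\psi^a(T)$ is the maximum over rows $x$ of the least $\psi(Q)$ such that $T(Q,x)$ is degenerate. Indeed, a path satisfied by $x$ gives such a set $Q$, and one path for each row forms a nondeterministic tree. By Lemma~\ref{Ldef}, each of these minima is attained at a star.

In a tree for $T_S$, a path satisfied by the center contains every $f\in S$, since otherwise the witness for $f$ satisfies it too. So $\psi^a(T_S)\ge\psi(S)=\psi^i(T_S)$.
\qed\end{proof}

\section{Main Results}\label{S3}

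We start with the bounds for individual tables.

\begin{theorem}\label{T1}
Let $\psi$ satisfy (a) and (b), and let $T\in\mathcal{M}_k(F)$ have $n$ columns and at least two rows. Then
\[\psi^d(T)\lesssim r(T)\,\log(2s(T))\,\log(2n).\]
If $\psi$ is limited, then $s(T)\le r(T)$ and $n\le\psi^i(T)$.
\end{theorem}

\begin{corollary}\label{C1}
For each nontrivial limited t-pair and all sufficiently large $n$,
\[\U^{ai}(n)\le\U^{di}(n)\lesssim\U^{ai}(n)\,\log(2\,\U^{ai}(n))\,\log n.\]
\end{corollary}

\begin{theorem}\label{T2}
Let $\psi$ be a weighted depth, and let $T\in\mathcal{M}_k(F)$ have at least two rows. Then
\[\psi^d(T)\lesssim r(T)\log\frac{2\psi^i(T)}{r(T)}.\]
\end{theorem}

\begin{example}\label{Ebin}
The \emph{binary search table} $B_t$ has $2^t-1$ columns with distinct attributes. Its rows are the $2^t$ tuples of the form $(1,\ldots,1,0,\ldots,0)$, and they carry distinct single decisions. Its stars are the sets of at most two attributes. If $t\ge2$ and all attributes have weight $w$, then $r(B_t)=2w$, $\psi^i(B_t)=w(2^t-1)$, and $\psi^d(B_t)=wt$. So Theorem~\ref{T2} is optimal up to a constant factor, and Theorem~\ref{T1} up to a factor of order $\log(2s(T))$.
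\end{example}

\begin{example}
The constants have to depend on $k$. Index the rows by the orderings of $n\ge2$ attributes, and give them distinct single decisions. Let the value of $f$ encode the initial segment of the ordering that ends with $f$. Of any two attributes, the later one determines the earlier one, so $s(T)=1$. An adversary can order the attributes as they are queried, so each deterministic tree has depth at least $n-1$.
\end{example}

We now turn to the tuples of functions. A triple $(u,v,t)$ of positive integers is \emph{admissible} if $2v\le u$. It stands for a binary search of length $t$ with price $v$ per query and minimum total charge $u$. For a nonempty set $P$ of admissible triples, finite or infinite, put
\begin{align*}
R_P(n)&=\sup\,u,\\
H_P(n)&=\sup\,(u+vt),\\
G_P(n)&=\sup\,\bigl(u+v\min\{t,\log(n/u)\}\bigr).
\end{align*}
Each supremum is over the triples $(u,v,t)\in P$ with $u\le n$. We only consider $n$ for which such triples exist. Note that $2\le R_P(n)\le G_P(n)$.

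\begin{theorem}\label{T3}
For each nontrivial limited t-pair $(\C,\psi)$ with $\C\subseteq\mathcal{M}_k(F)$, there is a nonempty set $P$ of admissible triples with the following property. For all sufficiently large $n$ and all $bc\ne di$, the value $\U^{bc}(n)$ is related by $\asymp$ to the entry in row $b$ and column $c$ of the table
\[
\begin{array}{|c|ccc|}
\hline
 & i & d & a\\
\hline
\ i\ & n & \infty & \infty\\
d & \ G_P(n)\ & \ \min\{n,H_P(n)\}\ & \ H_P(n)\ \\
a & R_P(n) & R_P(n) & R_P(n)\\
\hline
\end{array}
\]
and the remaining function satisfies
\begin{equation}\label{di}
G_P(n)\lesssim\U^{di}(n)\lesssim G_P(n)\log R_P(n)+R_P(n)\log^2R_P(n).
\end{equation}
\end{theorem}

\begin{theorem}\label{T4}
For each nonempty set $P$ of admissible triples, there is a nontrivial limited t-pair with $k=2$ such that, for all sufficiently large $n$, each of the nine values $\U^{bc}(n)$ lies between the corresponding entry of the table in Theorem~\ref{T3} and half of that entry. Its class is a union of closures of binary search tables.
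\end{theorem}

The two sides of (\ref{di}) differ by a factor of $O(\log^2R_P(n))$. Example~\ref{Eloss} shows that this factor cannot be replaced by a constant.

\section{Cutting a Table by Stars}\label{S4}

In this section, we prove the combinatorial statement behind Theorems~\ref{T1} and \ref{T3} and show that it is almost optimal.

\begin{proposition}\label{Pcut}
Let $T\in\mathcal{M}_k(F)$ have $n\ge1$ active attributes. There is a union $Q$ of $L\lesssim\log(2s(T))$ stars of $T$ such that $|D(Q,x)|\le5n/8$ for every row $x$.
\end{proposition}

\begin{proposition}\label{Plow}
For infinitely many $n$, there is a binary table with $n$ active attributes in which each set $Q$ with $|D(Q,x)|\le5n/8$ for all rows $x$ requires $\Omega(\log n/\log\log n)$ stars to be covered.
\end{proposition}

The plan for Proposition~\ref{Pcut} is as follows. If random samples contain large stars, then a few stars cover most of a sample. If they do not, then even most of a sample determines many attributes. We divide the attributes according to the sampling rate at which the first situation turns into the second, and use both facts at this rate.

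Let $X$ be the set of active attributes of $T$. Put
\[\gamma=\frac1{256\ln(64k)},\qquad K=\lceil2^{15}\gamma^{-3/2}\rceil.\]
For $V\subseteq X$ and $0<p\le1$, let $V_p$ be the random subset that contains each element of $V$ independently with probability $p$.

\begin{definition}
A set $V\subseteq X$ is \emph{$p$-poor} if $\Ex\,s(V_p)<\gamma p|V|$. A subset of $X$ is \emph{$p$-rich} if it has no $p$-poor subset.
\end{definition}

Let $V$ be $p$-poor and $m=p|V|$. Since singletons from $X$ are stars, we have $\gamma m>\Pr[V_p\ne\varnothing]\ge1-e^{-m}\ge\frac12\min\{m,1\}$. Therefore
\begin{equation}\label{big}
p|V|>1/(2\gamma)>128\quad\text{for each $p$-poor set }V.
\end{equation}

For $Y\subseteq X$, remove from $Y$ a largest star, then a largest star of the remainder, and so on, $K$ times in all. Ties are broken by a fixed rule. Denote the final remainder by $\operatorname{rest}(Y)$. The removed stars are disjoint, and each has size at least $s(\operatorname{rest}(Y))$. Hence
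\begin{equation}\label{rest}
s(\operatorname{rest}(Y))\le|Y|/K.
\end{equation}

\begin{lemma}\label{Lcover}
If $p<1$ and $W$ is $p$-rich, then $\Ex\,|\operatorname{rest}(W_p)|\le p|W|/16$.
\end{lemma}
\begin{proof}
Assume the contrary. Let $Y=W_p$ and $\mu_f=\Pr[f\in\operatorname{rest}(Y)\mid f\in Y]$. Then $\sum_{f\in W}\mu_f>|W|/16$. So the set $V=\{f\in W:\mu_f\ge1/32\}$ has more than $|W|/32$ elements.

Let $S(Y)$ be a largest star in $Y\cap V$, chosen by a fixed rule, and put $\nu_f=\Pr[f\in S(Y)\mid f\in Y]$. Since $V$ is not $p$-poor, $\sum_{f\in V}\nu_f\ge\gamma|V|$. Thus
\begin{equation}\label{munu}
\sum_{f\in V}\mu_f\nu_f\ge\gamma|V|/32.
\end{equation}

The sets $\operatorname{rest}(Y)$ and $S(Y)$ may be disjoint, so we compare them on two weakly correlated samples. Put $\rho=\sqrt\gamma/8$. Obtain $Y'$ from $Y$ as follows. Independently for each element of $W$, keep its membership indicator with probability $\rho$, and otherwise draw it again. Then $Y'$ is distributed as $W_p$.

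Let $\varphi,\chi$ be $\{0,1\}$-valued functions of a sample, with means $\mu,\nu$. Expand them in the orthonormal basis of products $\prod_{f\in I}(1_{f\in Y}-p)/\sqrt{p(1-p)}$, $I\subseteq W$ (see \cite[Ch.~8]{OD14}). The Cauchy--Schwarz inequality gives
\begin{equation}\label{noise}
\Ex\,\varphi(Y)\chi(Y')=\sum_{I\subseteq W}\rho^{|I|}\hat\varphi(I)\hat\chi(I)\ge\mu\nu-\rho\sqrt{\mu\nu}\ge\frac{\mu\nu-\rho^2}2.
\end{equation}

Fix $f\in V$. Apply (\ref{noise}) to the indicators of the events $f\in\operatorname{rest}(Y\cup\{f\})$ and $f\in S(Y'\cup\{f\})$. Their means are $\mu_f$ and $\nu_f$. They are jointly independent of the event $f\in Y\cap Y'$, which has probability at least $\rho p$. Hence
\[\Pr[f\in\operatorname{rest}(Y)\cap S(Y')]\ge\rho p\,(\mu_f\nu_f-\rho^2)/2.\]
Summing over $V$ and using (\ref{munu}) and $\rho^2=\gamma/64$, we obtain
\[\Ex\,|\operatorname{rest}(Y)\cap S(Y')|\ge\frac{\rho p\gamma|V|}{128}>\frac{\gamma^{3/2}p|W|}{2^{15}}\ge\frac{p|W|}K.\]
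But $\operatorname{rest}(Y)\cap S(Y')$ is a star contained in $\operatorname{rest}(Y)$. By (\ref{rest}), its expected size is at most $p|W|/K$, a contradiction.
\qed\end{proof}

\begin{lemma}\label{Lhalf}
Let $W$ be $p$-poor and $(p/2)$-rich. There is a union $Q$ of at most $2K$ stars such that $|D(Q,x)\cap W|\le|W|/2$ for every row $x$.
\end{lemma}
\begin{proof}
Put $m=p|W|$ and $Y=W_p$. Split $Y$ into $Y_1$ and $Y_2$ by independent fair coins. Each part is distributed as $W_{p/2}$. The set
\[Q=Y\setminus(\operatorname{rest}(Y_1)\cup\operatorname{rest}(Y_2))\]
is a union of at most $2K$ stars, and $\Ex|Y\setminus Q|\le m/16$ by Lemma~\ref{Lcover}. Consider three events:
\begin{enumerate}
\item $|Y\setminus Q|>m/4$;
\item $s(Y)>4\gamma m$;
\item for some $S\subseteq Y$ with $|S|\le4\gamma m$ and some row $x$, we have both $|D(S,x)\cap W|>|W|/2$ and $|D(S,x)\cap Y|\le m/4$.
\end{enumerate}
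By Markov's inequality, each of the first two has probability at most $1/4$.

For the third, fix $S\subseteq W$ of size $j$ and one of its at most $k^j$ cells with $|D(S,x)\cap W|>|W|/2$. The variable $|D(S,x)\cap Y|$ is binomial with mean greater than $m/2$. It is independent of the event $S\subseteq Y$, because $D(S,x)\cap S=\varnothing$. By Chernoff's bound, it is at most $m/4$ with probability at most $e^{-m/16}$. So the third event has probability at most
\[e^{-m/16}\sum_{j\le4\gamma m}\frac{(km)^j}{j!}\le e^{-m/16}(64k)^{4\gamma m}\sum_{j\ge0}\frac{(m/64)^j}{j!}=e^{-m/32}<\frac14,\]
where the last step uses (\ref{big}).

Fix an outcome in which none of the three events occurs, and let $x$ be a row. By Lemma~\ref{Ldef}, $D(Q,x)=D(S,x)$ for a star $S\subseteq Q$, and $|S|\le4\gamma m$. The set $D(S,x)$ avoids $Q$, so it contains at most $m/4$ elements of $Y$. Since the third event does not occur, $|D(Q,x)\cap W|\le|W|/2$.
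\qed\end{proof}

\begin{proof}[of Proposition~\ref{Pcut}]
Put $s=s(T)$ and $p_j=2^{j-\lceil\log n\rceil}$. Let $J$ be the least $j\ge0$ such that $p_j=1$ or $\gamma p_jn\ge4s$. Since $p_jn>2^{j-1}$, we have $J\le\lceil\log(8s/\gamma)\rceil$.

By (\ref{big}), the set $X_0=X$ is $p_0$-rich. For $j=1,\ldots,J$, remove $p_j$-poor subsets from $X_{j-1}$ one after another until a $p_j$-rich set $X_j$ remains. It may be empty. Let $W_j=X_{j-1}\setminus X_j$. If $W_j$ is nonempty, it is a disjoint union of $p_j$-poor sets, and so it is $p_j$-poor by the subadditivity of $s(\cdot)$. It is also $(p_j/2)$-rich, being a subset of $X_{j-1}$.

Apply Lemma~\ref{Lhalf} to each nonempty $W_j$, and let $Q$ be the union of the resulting sets. In each cell of $Q$, at most half of the attributes of $X\setminus X_J$ are active.

If $\gamma p_Jn\ge4s$, then richness gives $\gamma p_J|X_J|\le s$, so $|X_J|\le n/4$. Each cell of $Q$ then has at most $(n-|X_J|)/2+|X_J|\le5n/8$ active attributes.

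Otherwise $p_J=1$, and each $V\subseteq X_J$ contains a star of size at least $\gamma|V|$. Then $\lceil1/\gamma\rceil$ greedily chosen stars cover at least half of $X_J$. After we add them to $Q$, each cell has at most $n/2$ active attributes.

In both cases, we have used at most $2KJ+\lceil1/\gamma\rceil\lesssim\log(2s)$ stars.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{Plow}]
Let $\ell\ge2$. Take disjoint sets of attributes $X_1,\ldots,X_\ell$ with $|X_j|=M_j=(8\ell)^{j+3}$, and divide each of them into $\ell$ equal blocks. Let $X$ be their union and $X_{<j}=X_1\cup\cdots\cup X_{j-1}$. Then $|X_{<j}|\le M_j/(4\ell)$.

For each $j$, choose a map $e_j$ from the subsets of $X_{<j}$ to $\{0,1\}^{X_j}$ such that no $2\ell+1$ distinct subsets have images that agree on a common set of $M_j/\ell$ coordinates. Such a map exists, since a random map fails with probability at most
\[2^{M_j}\cdot2^{(2\ell+1)M_j/(4\ell)}\cdot2^{-2M_j}<1.\]

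Let $Y\subseteq X$, and let $B$ be a block or the empty set. To define the row $x_{Y,B}$, write $e_j(Y\cap X_{<j})$ on $X_j$ for each $j$, and then invert the entries in $B\setminus Y$. Consider the table of all distinct rows of this form, with arbitrary decisions. By construction, $D(Y,x_{Y,\varnothing})=X\setminus Y$ for each $Y$.

Let $S$ be a star with center $x$, and suppose that $|S\cap X_j|\ge2M_j/\ell$. Witnesses for different attributes of $S\cap X_{<j}$ have different restrictions to $X_{<j}$. If $x_{Y,B}$ is such a witness, then $e_j(Y\cap X_{<j})$ agrees with $x$ on $(S\cap X_j)\setminus B$, a set of at least $M_j/\ell$ coordinates. For each $B$, this leaves at most $2\ell$ choices of $Y\cap X_{<j}$. These two sets determine the restriction of the witness to $X_{<j}$. Thus
\[|S\cap X_{<j}|\le2\ell(\ell^2+1)<M_1/\ell.\]
It follows that $|S\cap X_j|\ge2M_j/\ell$ for at most one $j$. Hence each star satisfies $\sum_j|S\cap X_j|/M_j\le3$.

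Now replace each attribute of $X_j$ by $M_\ell/M_j$ copies with different names. The new table has $n=\ell M_\ell$ active attributes. Let $Q$ be covered by $q$ of its stars, and let $Y$ be the set of originals of the attributes in $Q$. Then $Y$ is covered by $q$ stars of the old table. So the cell of $Q$ containing $x_{Y,\varnothing}$ has at least $(1-3q/\ell)n$ active attributes. This is at most $5n/8$ only if $q\ge\ell/8$. It remains to note that $\log n=\Theta(\ell\log\ell)$.
\qed\end{proof}

\section{Proofs of Theorems~\ref{T1} and \ref{T2}}\label{S5}

\begin{proof}[of Theorem~\ref{T1}]
The tree works in phases and maintains the subtable of rows consistent with the answers. If this subtable has no active attributes, it consists of one row, and the tree outputs a decision of that row. Otherwise, we apply Proposition~\ref{Pcut} to the subtable and query the resulting stars one after another, each in its cheapest order.

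These sets are stars of $T$. So each costs at most $r(T)$ by Lemma~\ref{Lr}, and one phase uses $L\lesssim\log(2s(T))$ of them. There are at most $1+\log_{8/5}n\le2\log(2n)$ phases. Property (a) gives the bound. The last assertion of the theorem follows from (c).
\qed\end{proof}

\begin{proof}[of Corollary~\ref{C1}]
The first inequality follows from $\psi^a\le\psi^d$. Let $T\in\C$ and $\psi^i(T)\le n$. If $T$ has at most one row, then $\psi^d(T)=\psi^a(T)$. Otherwise, take a nonempty star $S$ with $\psi(S)=r(T)$. By Lemma~\ref{Lr}, $\psi^a(T_S)=\psi^i(T_S)=r(T)\le n$. Thus $r(T)\le\U^{ai}(n)$, and Theorem~\ref{T1} applies.
\qed\end{proof}

For weighted depth, we use adaptivity within a phase. This allows us to charge samples of very different sizes to a single star. We keep the constant $\gamma$ and put $g=2+\lceil\log(1/\gamma)\rceil$.

\begin{lemma}\label{Lweight}
Let all attribute weights be powers of two, let each star of $T$ have weight at most $r$, and let the active attributes have total weight $W>0$. There is an adaptive strategy whose queries have total weight at most $18gr/\gamma$ and after which the active attributes have total weight at most $(1-1/(12g))W$.
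\end{lemma}
\begin{proof}
Divide the active attributes into groups of equal attribute weight. A group has level $j$ if its size lies in $[2^j,2^{j+1})$. At each level $j$, keep only the group with the greatest attribute weight $w$. Its total weight is at least $2^jw$, and the discarded groups of this level weigh at most $2^{j+1}(w/2+w/4+\cdots)\le2^{j+1}w$. Next, keep only the levels in the heaviest residue class modulo $g$.

We obtain groups $X_1,\ldots,X_\ell$ of total weight at least $W/(3g)$ such that $|X_{j+1}|\ge2^{g-1}|X_j|$. Their attribute weights $w_j$ are distinct powers of two not exceeding $r$, so $\sum_jw_j\le2r$. Put $p=18gr/(\gamma W)$ and $m_j=\lfloor p|X_j|\rfloor$. Then $m_{j+1}\ge2^{g-1}m_j$, and hence
\[m_1+\cdots+m_{j-1}\le\gamma m_j.\]

Suppose that the required strategy does not exist. The game of queries and consistent answers within the budget is finite. So an adversary has a deterministic strategy that keeps the active weight above $(1-1/(12g))W$ against every sequence of queries within the budget.

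Independently for each $j$, draw a list $Y_j$ of $m_j$ independent uniform elements of $X_j$. Query the lists against this adversary in the order $Y_\ell,\ldots,Y_1$. The total weight is at most $pW$, which is the budget. Let $T^{(j)}$ be the subtable reached just before $Y_j$ is queried. It depends only on $Y_{j+1},\ldots,Y_\ell$.

Let $A_j$ be the following event. One can select some positions in $Y_1,\ldots,Y_{j-1}$ and at most $\gamma m_j$ positions in $Y_j$, and prescribe values to the attributes at these positions, so that in the resulting subtable of $T^{(j)}$ more than half of $X_j$ is active but no element of $Y_j$ is active.

Condition on all lists except $Y_j$. Fix a selection with $q$ positions in $Y_j$ and the prescribed values, and condition on the attributes at these $q$ positions. The subtable is now fixed, and the other $m_j-q$ draws have to miss its active attributes. The union bound gives
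\begin{align*}
\Pr[A_j]&\le(k+1)^{\gamma m_j}\sum_{q\le\gamma m_j}\binom{m_j}{q}k^q\,2^{q-m_j}\\
&\le(8k(k+1))^{\gamma m_j}(5/8)^{m_j}\le(2/3)^{m_j}.
\end{align*}
Here we used $(2k)^q\le(8k)^{\gamma m_j}4^{-q}$ and $(8k(k+1))^\gamma\le e^{1/128}$. So the expected total weight of the groups $X_j$ for which $A_j$ occurs is at most
\[\sum_j\frac{w_j}p\,(m_j+1)(2/3)^{m_j}\le\frac{8r}{3p}\le\frac r{\gamma p}.\]

Call $X_j$ \emph{bad} if more than half of it is active in the final cell. By Lemma~\ref{Ldef}, this cell is defined by a star $S$ of queried attributes. For each $j$, the cell is therefore obtained from $T^{(j)}$ by fixing the values on $S\cap(X_1\cup\cdots\cup X_j)$. If $X_j$ is bad and $A_j$ does not occur, then $|S\cap X_j|>\gamma m_j$. Since this size is a positive integer,
\[|S\cap X_j|\ge\gamma(m_j+1)/2\ge\gamma p|X_j|/2.\]
The weight of $S$ is at most $r$, so these groups have total weight at most $2r/(\gamma p)$.

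Thus, in some outcome, the bad groups weigh at most $3r/(\gamma p)=W/(6g)$. The other groups among $X_1,\ldots,X_\ell$ weigh at least $W/(6g)$, and at least half of each has become inactive. This contradicts the choice of the adversary.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{T2}]
Round the weights up to powers of two. Each star now weighs at most $r=2r(T)$, and the active attributes weigh at most $2\psi^i(T)$. Apply Lemma~\ref{Lweight} to the current subtable as long as its active weight exceeds $r$. Since $\psi^i(T)\ge r(T)$, this happens at most $1+12g\ln(\psi^i(T)/r(T))$ times. Then query all remaining active attributes, at cost at most $r$.
\qed\end{proof}

\section{Possible Tuples of Limited T-Pairs}\label{S6}

In this section, $(\C,\psi)$ is a nontrivial limited t-pair. We abbreviate
\[R=\U^{aa},\qquad G=\U^{di},\qquad H=\U^{da}.\]
Let $n_0$ be the larger of $2$ and the least complexity of an attribute that is active in some table of $\C$. We prove Theorem~\ref{T3} through three lemmas.

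\begin{lemma}\label{Leasy}
For all sufficiently large $n$, we have $n/2\le\U^{ii}(n)\le n$ and $\U^{id}(n)=\U^{ia}(n)=\infty$. For $n\ge n_0$, the number $R(n)$ is the largest value $\psi(S)\le n$ over nonempty stars $S$ of tables from $\C$, and
\[1\le\U^{ai}(n)=\U^{ad}(n)=R(n)\le G(n)\le\U^{dd}(n)\le\min\{n,H(n)\}.\]
\end{lemma}
\begin{proof}
Fix an attribute $f$ of a table from $\C$. For each $j\ge1$, the class contains a degenerate table with $j$ columns, all labeled by $f$. It has $\psi^a=\psi^d=\psi(\lambda)$ and $\psi^i=\psi(f^j)$. The numbers $\psi(f^j)$ tend to infinity in steps of at most $\psi(f)$. This gives the first assertion.

The description of $R(n)$ follows from Lemma~\ref{Lr}, because the empty star is cheapest and, for $n\ge n_0$, some nonempty star has complexity at most $n$. The corresponding table $T_S$ shows that $\U^{ai}(n)\ge R(n)\ge1$. The other relations follow from $\psi^a\le\psi^d\le\psi^i$.
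\qed\end{proof}

\begin{lemma}\label{Lsteps}
Let $n\ge n_0$, and let $T\in\C$ be nondegenerate with $\psi^a(T)\le n$. Put $z=\psi^d(T)$ and $u=\max\{2,R(n)\}$. Then $\U^{dd}(n)\ge\min\{z,n/2\}$, and
\[G(m)\ge\min\{z,\log_k(m/u)\}\quad\text{for all }m\ge u.\]
\end{lemma}
\begin{proof}
Let $V$ be the set of active attributes $f$ of $T$ with $\psi(f)\le R(n)$. For each row $x$, there is a nonempty star $S$ such that $\psi(S)\le n$ and $T(S,x)$ is degenerate. Then $\psi(S)\le R(n)$, so $S\subseteq V$. Thus $V$ is nonempty, all its cells are degenerate, and $\psi^d(T_V)\ge z$.

The first inequality is immediate if $z\le n$ or $R(n)\ge n/2$. Otherwise, write $V=\{f_1,\ldots,f_\ell\}$ and $z_j=\psi^d(T_{\{f_1,\ldots,f_j\}})$. We have $z_1\le R(n)<n/2$ and $z_\ell>n$. Appending one query to a tree gives $z_{j+1}\le z_j+R(n)$. Hence some $z_j$ lies in $(n/2,n]$, as required.

For the second inequality, put $q=\lfloor m/u\rfloor$. Build a set $Q\subseteq V$ by adding attributes one at a time so that each addition increases the number of cells. Stop when this is impossible or when $|Q|=q$. Then $Q\ne\varnothing$ and $\psi^i(T_Q)\le qu\le m$. In the first case, $Q$ has the same cells as $V$, so $\psi^d(T_Q)\ge z$. In the second case, $T_Q$ has at least $q+1>m/u$ rows, so $\psi^d(T_Q)\ge\log_k(m/u)$ by (c).
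\qed\end{proof}

The next lemma shows that one hard table forces a lower bound on $G$ at all smaller scales.

\begin{lemma}\label{Lscale}
Let $u\ge n_0$ and $n\ge2$ be integers. Let $T\in\C$ have at least two rows and at most $n$ columns, and let $r(T)\le u$. Then, for all $m\ge u$,
\[\psi^d(T)\min\{\log n,\log(2m/u)\}\lesssim G(m)\log u\,\log n.\]
\end{lemma}
\begin{proof}
Put $q=\lfloor m/u\rfloor$, so that $2m/u\le4q$. A nonempty union $Q$ of at most $q$ stars of $T$ has $\psi(Q)\le m$. Using an optimal tree for $T_Q$, we can find the values of all attributes of $Q$ at cost at most $G(m)$. By (a), the cost of several such steps is at most the sum of their costs. Note also that $s(T)\le u$.

Suppose first that $q<(uk)^8$. Run the phases from the proof of Theorem~\ref{T1}, but process the $L\lesssim\log u$ stars of each phase in batches of at most $q$. This gives $\psi^d(T)\lesssim G(m)(1+L/q)\log n$. The claim follows from
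\[(1+L/q)\log(4q)\le\log(4q)+2L\lesssim\log u.\]

Now suppose that $q\ge(uk)^8$. Consider a subtable with a nonempty set $X$ of active attributes. Let $Q$ consist of $q$ independent uniform draws from $X$. It is a union of at most $q$ one-element stars. Suppose that a cell of $Q$ in this subtable has more than $|X|/\sqrt q$ active attributes. By Lemma~\ref{Ldef}, the cell is defined by the values at no more than $u$ of the draws, and all other draws miss its active attributes. By the union bound, this has probability at most
\[\sum_{j\le u}\binom qjk^j(1-q^{-1/2})^{q-u}\le(qk+1)^u\,e^{-(q-u)/\sqrt q}<1.\]
Indeed, $u\le q^{1/8}/2$ and $\ln(qk+1)\le2\ln q\le3q^{1/4}$, whereas $(q-u)/\sqrt q\ge\sqrt q/2\ge2q^{3/8}$.

So one step of cost at most $G(m)$ divides the number of active attributes by at least $\sqrt q$. Hence $\psi^d(T)\le G(m)(1+2\log n/\log q)$. Since $\log(2m/u)\le2\log q$, the left-hand side of the claim is at most $5G(m)\log n$.
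\qed\end{proof}

\begin{proof}[of Theorem~\ref{T3}]
For $n\ge n_0$, put $\bar R(n)=\max\{2,R(n)\}$. Then $n_0\le\bar R(n)\le n$ and $R(n)\le\bar R(n)\le2R(n)$. Let $A$ be the set of values of $\bar R$. By Lemma~\ref{Leasy}, the largest element of $A$ not exceeding $n$ is $\bar R(n)$.

Let $P$ consist of all admissible triples $(u,v,t)$ such that $u\in A$,
\begin{equation}\label{defP}
vt\le H(u),\quad\text{and}\quad v\min\{t,\log(m/u)\}\le G(m)\log k\ \text{ for all }m\ge u.
\end{equation}
It contains $(u,1,1)$ for each $u\in A$. Hence $R_P=\bar R$, and Lemma~\ref{Leasy} gives the first and third rows of the table. From (\ref{defP}) and $\bar R\le2R\le2G\le2H$, we get
\[H_P(n)\le3H(n),\qquad G_P(n)\le(2+\log k)\,G(n).\]

We now prove the opposite bounds. Fix $n\ge n_0$ and put $u=\bar R(n)$. Let $T\in\C$ satisfy $\psi^a(T)\le n$, and put $z=\psi^d(T)$. Since $\psi^a(T)\le R(n)\le u$, we have $z\le H(u)$. If $T$ is degenerate, then $z\le R(n)$, so $z$ is at most each of $G_P(n)$, $H_P(n)$, and $\U^{dd}(n)$. We may therefore assume that $T$ is nondegenerate.

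By Lemma~\ref{Lsteps}, $(u,1,z)\in P$. Consequently,
\begin{equation}\label{unit}
z\le H_P(n),\qquad\min\{z,\log(n/u)\}\le G_P(n).
\end{equation}
Taking the supremum over $T$ gives $H(n)\le H_P(n)$. Lemmas~\ref{Leasy} and \ref{Lsteps} also give
\begin{equation}\label{dd}
\min\{n/2,H(n)\}\le\U^{dd}(n)\le\min\{n,H(n)\}.
\end{equation}
This settles the entries $da$ and $dd$.

It remains to prove the upper bound in (\ref{di}). Suppose in addition that $\psi^i(T)\le n$. Then $T$ has at most $n$ columns. All its stars have complexity at most $n$, so $r(T)\le u$. Put $t=\lfloor\log n\rfloor\ge1$. By Lemma~\ref{Lscale}, there is $C\ge1$ depending only on $k$ such that
\begin{equation}\label{scale}
z\min\{t,\log(2m/u)\}\le C\,G(m)\,t\log u\quad\text{for all }m\ge u.
\end{equation}
Put $v=\lfloor z/(2Ct\log u)\rfloor$. Taking $m=u$ in (\ref{scale}) and using $G(u)\le u$, we see that $2v\le u$.

Suppose that $v\ge1$. Then $vt\le z\le H(u)$, and (\ref{scale}) gives the second condition in (\ref{defP}). So $(u,v,t)\in P$. Since $t\le\min\{t,\log(n/u)\}+\log u$, we obtain
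\[z\le4Cvt\log u\le4C\bigl(G_P(n)+u\log u\bigr)\log u.\]

Suppose that $v=0$. By (\ref{unit}), either $z\le G_P(n)$ or $\log(n/u)\le G_P(n)$. In the latter case,
\[z<2Ct\log u\le2C\bigl(G_P(n)+\log u\bigr)\log u.\]
As $u=R_P(n)$, the upper bound in (\ref{di}) follows in all cases.
\qed\end{proof}

\section{Realizable Tuples of Limited T-Pairs}\label{S7}

In this section, we realize each set of triples and show that some loss in (\ref{di}) is necessary.

\begin{proof}[of Theorem~\ref{T4}]
For each triple $(u,v,t)\in P$, take a copy of the table $B_t$ from Example~\ref{Ebin} with its own attributes. For these attributes, put $u(f)=u$ and $v(f)=v$. Let $\C$ be the union of the closures of these copies. Define $\psi(\lambda)=0$ and
\[\psi(f_1\cdots f_m)=\max\Bigl\{\max_ju(f_j),\ \sum_jv(f_j)\Bigr\}.\]
Both expressions inside the outer maximum satisfy (a) and (b), and the second satisfies (c). So $(\C,\psi)$ is a nontrivial limited t-pair.

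Degenerate tables have $\psi^a=\psi^d=0$. Consider a nondegenerate table $T$ that comes from the triple $(u,v,t)$ and has $q$ different attributes. Each of its $q+1$ rows is singled out by at most two attributes. Since $2v\le u$, we have $\psi^a(T)=u$. Also,
\[\psi^i(T)\ge\max\{u,vq\},\qquad\psi^d(T)\le\max\{u,v\lceil\log(q+1)\rceil\},\]
the latter by binary search. Equality holds in both if there are no duplicate columns and the rows carry distinct single decisions. It follows that $\U^{aa}(n)=R_P(n)$ and $H_P(n)/2\le\U^{da}(n)\le H_P(n)$.

Suppose that $\psi^i(T)\le n$. Then $u\le n$ and $\lceil\log(q+1)\rceil\le\min\{t,\log(2n/v)\}$. Since $u/v\ge2$, we have $v\log(2u/v)\le u$. Therefore
\[\psi^d(T)\le u+v\min\{t,\log(n/u)\}\le G_P(n).\]

Conversely, let $(u,v,t)\in P$ and $u\le n$. Put $j=\min\{t,1+\lfloor\log(n/u)\rfloor\}$. Keep $2^j-1$ columns of the corresponding table, and give the rows distinct single decisions. The resulting table has $\psi^i\le\max\{u,v2^j\}\le n$ and
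\[\psi^d=\max\{u,vj\}\ge\tfrac12\bigl(u+v\min\{t,\log(n/u)\}\bigr).\]
Thus $G_P(n)/2\le\U^{di}(n)\le G_P(n)$. The other six functions are given by Lemma~\ref{Leasy} and (\ref{dd}), which hold for every nontrivial limited t-pair.
\qed\end{proof}

\begin{example}\label{Eloss}
For $t=2,4,8,\ldots$, take copies of $B_t$ with disjoint sets of attributes, and let $\C$ be the union of their closures. If a word has $m_t$ letters from $B_t$, let its complexity be
\[\sum_t\max\bigl\{m_t,\ 2^t\min\{m_t,t\}\bigr\}.\]
This measure is limited. At $n=t2^t$, we have $\psi^d(B_t)=\psi^i(B_t)=n$, so $\U^{di}(n)=n$, whereas $\U^{aa}(n)=2^{t+1}$.

If a set $P$ satisfies $R_P\asymp\U^{aa}$, then each of its triples with $u\le n$ has $u=O(2^t)$. The expression $u+\frac u2\log(n/u)$ increases with $u\le n$, so $G_P(n)=O(2^t\log t)$. Hence, for infinitely many $n$,
\[\frac{\U^{di}(n)}{G_P(n)}=\Omega\Bigl(\frac{\log R_P(n)}{\log\log R_P(n)}\Bigr).\]
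\end{example}

\section{Conclusions}\label{S8}

For a fixed number of attribute values and any limited measure, the deterministic complexity of a table exceeds the largest nondeterministic complexity in its closure by at most two logarithmic factors. For weighted depth, one logarithmic factor is sufficient and can be necessary. Theorems~\ref{T3} and \ref{T4}, together with (\ref{inverse}), describe the $18$-tuples of limited t-pairs up to constant factors in eight upper functions and a polylogarithmic factor in the ninth.

Two questions remain open. The first is whether the factor $\log(2s(T))$ can be removed from Theorem~\ref{T1}. By Proposition~\ref{Plow}, this cannot be achieved just by improving Proposition~\ref{Pcut}. The second is to describe $\U^{di}$ up to a constant factor. By Example~\ref{Eloss}, this requires a larger family of functions than $G_P$.

\end{document}
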